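\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\eps{\epsilon}
\def\wt{\widetilde}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Sign Changes of Spin Covariances in the Zero Field SK Model\\
up to the Critical Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how often the covariance of two given spins changes its sign when a fixed
sample of the Sherrington-Kirkpatrick model is cooled from infinite temperature
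to the critical one. For $N$ spins with Gaussian couplings and no external field,
we prove that the number of sign changes obeys a central limit theorem with
centering $\frac1{6\pi}\log N$ and variance $\frac1{3\pi}(1-\frac2\pi)\log N$,
and that it vanishes with probability $N^{-1/16+o(1)}$. The proof is guided by
the expansion of the covariance into self-avoiding paths from \cite{BSV}. We
couple the covariance, as a function of the inverse temperature $\beta$, to a
power series with independent Gaussian coefficients until $1-\beta$ reaches
$N^{-1/3}$ times a power of $\log N$, and we control the remaining critical
window through its smoothness in $\beta$.
\end{abstract}

\section{Introduction}

Let $(g_{ij})_{1\le i<j\le N}$ be independent centered Gaussian variables of
variance $1/N$. The Sherrington-Kirkpatrick (SK) model without external field at
inverse temperature $\beta$ is given by
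\[
H_N(\sigma)=\sum_{i<j}g_{ij}\sigma_i\sigma_j,\qquad
\langle \Phi\rangle_\beta=\frac{\sum_\sigma \Phi(\sigma)e^{\beta H_N(\sigma)}}
{\sum_\sigma e^{\beta H_N(\sigma)}},\qquad \sigma\in\{-1,1\}^N .
\]
Its critical point is $\beta=1$. All magnetizations vanish, so the covariance of
two distinct spins is $m_{ij}(\beta)=\langle\sigma_i\sigma_j\rangle_\beta$.

In a ferromagnet, spin correlations are non-negative and grow under cooling. In a
spin glass, $m_{ij}(\beta)=\beta g_{ij}+O(\beta^2)$ starts out with the sign of
the direct coupling, but the interaction through the other spins may later
reverse it. We keep the disorder fixed and count these reversals,
\[ S_N=\big|\{\beta\in(0,1]:\ m_{ij}(\beta)=0\}\big| .\]
Almost surely all these zeros are simple, and hence sign changes. Indeed,
$m_{ij}=\tanh(\beta g_{ij}+\beta U(\beta))$ for a real analytic $U$ that is
independent of $g_{ij}$, and a multiple zero forces $-g_{ij}$ to be one of the
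finitely many critical values of $U$ on $[0,1]$.

\begin{theorem}\label{thm:main}
For the Gaussian SK model without external field, we have as $N\to\infty$
\be\label{eq:clt}
\frac{S_N-\frac1{6\pi}\log N}{\sqrt{\frac1{3\pi}\big(1-\frac2\pi\big)\log N}}
\ \stackrel{\mathcal D}{\longrightarrow}\ \cN(0,1)
\ee
and
\be\label{eq:pers}
\bP(S_N=0)=N^{-1/16+o(1)} .
\ee
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item[1)] By \eqref{eq:pers}, the expected fraction of pairs whose covariance has
the sign of their coupling for all $\beta\in(0,1]$ is $N^{-1/16+o(1)}$.
\item[2)] The constants are those for the zeros in $[0,1]$ of a Kac polynomial of
degree $N^{1/3}$.
\item[3)] We do not treat external fields, non-Gaussian disorder or $\beta>1$.
\end{enumerate}

Earlier results on $m_{ij}$ concern one temperature at a time. For small $\beta$
and in an external field, Hanen \cite{H} found the limit law of $\sqrt N m_{ij}$,
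and Brennecke, Schertzer and Van Dam \cite{BSV} explained it by a path expansion.
For zero field and fixed $\beta<1$, the matrix $(m_{ij})$ is described by a
resolvent of the coupling matrix \cite{BSXY,EG}. The overlap near $\beta=1$ is
studied in \cite[Section 11.7]{Tal2}, and Du and Huang \cite{DH1,DH2} determined
its scale $N^{-1/3}$ and its law at $\beta=1$. In physics, the sensitivity of
relative spin orientations to the temperature is known as temperature chaos
\cite{BM}. We are not aware of an earlier count of the sign changes.

The following heuristics leads to Theorem \ref{thm:main}. At zero field the
vertex weights in \cite{BSV} are equal to one, and the path expansion becomes a
power series in $\beta$,
\[
\sqrt N m_{ij}(\beta)\approx\sum_{n\ge0}\beta^{n+1}\,
\sqrt N\!\!\sum_{k_1,\dots,k_n}\!\! g_{ik_1}g_{k_1k_2}\cdots g_{k_nj},
\]
where the inner sum runs over self-avoiding paths. By \cite[Prop.~3]{BSV}, any
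fixed number of its coefficients are asymptotically independent standard
Gaussians. So $\sqrt N m_{ij}(\beta)$ should resemble $\beta f(\beta)$, where
\[ f(\beta)=\sum_{n\ge0}Y_n\beta^n,\qquad Y_n\ \text{i.i.d.}\ \cN(0,1),\qquad
\bE f(\beta)f(\beta')=\frac1{1-\beta\beta'}, \]
until $\beta$ enters the critical window $1-\beta\approx N^{-1/3}$.

The real zeros of $f$ are well understood. In the variable
$T=\log\frac{1+\beta}{1-\beta}$, the process $\sqrt{1-\beta^2}f(\beta)$ is
stationary with covariance $\sech(T/2)$. Let $S(T)$ be its number of zeros in an
interval of length $T$. Then $\bE S(T)=T/2\pi$ by Kac's formula \cite{Kac}, and
$\operatorname{Var}S(T)\sim\frac1\pi(1-\frac2\pi)T$ by \cite{MS}; this constant
goes back to \cite{Ma}. The central limit theorem for zeros of stationary
Gaussian processes \cite{Cu} gives
\be\label{eq:kac}
\frac{S(T)-T/2\pi}{\sqrt{\frac1\pi(1-\frac2\pi)T}}
\stackrel{\mathcal D}{\longrightarrow}\cN(0,1)\qquad\text{as }T\to\infty .
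\ee
The persistence exponent of $f$ was introduced in \cite{DPSZ} and computed in
\cite{PS,FTZ}. By \cite[Section 3.1]{FTZ}, the probability that $f$ has no zero
in $[-1+2\varepsilon,1-2\varepsilon]$ is asymptotic to a constant times
$\varepsilon^{3/8}$. By stationarity, this yields
\be\label{eq:ftz}
\bP\big(f>0\text{ on }[0,b]\big)=(1-b)^{3/16+o(1)}\qquad\text{as }b\uparrow1 .
\ee
Inserting $T=\frac13\log N$ and $1-b=N^{-1/3}$, we arrive at \eqref{eq:clt} and
\eqref{eq:pers}.

Most sign changes come from paths whose length is a power of $N$, so an expansion
to fixed order cannot make this rigorous. We instead sum all paths at once, by
conditioning on the couplings not attached to $j$. For a sufficiently large
universal constant $A$, set
\[ b_N=1-N^{-1/3}(\log N)^A .\]
Using the overlap bounds of Section \ref{sec:aux} and the Gaussian representation
of Section \ref{sec:rep}, we prove the following in Section \ref{sec:coup}.

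\begin{prop}\label{prop:coup}
There are couplings of $m_{ij}$ and $f$ such that, with probability tending to one,
\[
\sup_{0\le\beta\le b_N}\sqrt{1-\beta}\,\big|\sqrt N m_{ij}(\beta)-\beta f(\beta)\big|
\le\frac1{\log N}
\]
and $m_{ij}$ and $f$ have the same number of zeros in $(0,b_N]$.
\end{prop}

The second step, carried out in Section \ref{sec:win}, shows that the remaining
temperatures affect neither of the two asymptotics.

\begin{prop}\label{prop:win}
(a) With probability tending to one, $m_{ij}$ has at most $(\log N)^{1/3}$ zeros
in $[b_N,1]$.

\noindent(b) We have
$\bP(m_{ij}>0\text{ on }(0,1])=N^{o(1)}\,\bP(f>0\text{ on }[0,b_N])$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $T_N=\log\frac{1+b_N}{1-b_N}=\frac13\log N+O(\log\log N)$. By
Prop.~\ref{prop:coup} and Prop.~\ref{prop:win}(a), we have
$|S_N-S(T_N)|\le(\log N)^{1/3}$ with probability tending to one, so
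\eqref{eq:kac} gives \eqref{eq:clt}. Reversing all couplings attached to $i$
turns $m_{ij}$ into $-m_{ij}$. Hence $\bP(S_N=0)=2\bP(m_{ij}>0\text{ on }(0,1])$,
and \eqref{eq:pers} follows from Prop.~\ref{prop:win}(b) and \eqref{eq:ftz}.
\end{proof}

\section{Notation and Auxiliary Results}\label{sec:aux}

Throughout, $N$ is large. Constants $c,C>0$ may depend on the orders of moments
and derivatives and on the number of replicas, but not on $N$ or on the inverse
temperatures, which always lie in $[0,1]$. We abbreviate
\[
L=\log N,\qquad r_*=(L/N)^{1/3},\qquad \rho=\frac1{Nr_*^2}=N^{-1/3}L^{-2/3},
\qquad \delta=\delta(\beta)=1-\beta+\rho .
\]
Given the disorder, the replicas $\sigma^1,\sigma^2,\dots$ are independent, and
$\sigma^l$ is drawn from the Gibbs measure at inverse temperature $\beta_l$. We
write $\langle\cdot\rangle$ for their joint average, $\nu=\bE\langle\cdot\rangle$,
$\|\cdot\|_p$ for the norm in $L^p(\nu)$ and $R_{kl}=\sigma^k\cdot\sigma^l/N$ for
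the overlaps. Observables $\Phi$ do not depend on the disorder.

We need overlap bounds for all pairs of temperatures. At $\beta_1=\beta_2=1$ the
next bound holds without the logarithm \cite{DH1}. Our proof combines the first
moment argument of \cite[Section 11.7]{Tal2}, the Guerra-Talagrand interpolation
for coupled replicas \cite{Gu,Tal2} and a convexity theorem of W.-K.~Chen
\cite{Ch}, which was applied to the critical model in \cite{YC}.

\begin{lemma}\label{lm:apriori}
For every $p\geq1$,
$\ \|R_{12}\|_p\le C\min\big\{r_*,\sqrt{L/(N(1-\beta_1\beta_2))}\big\}$.
\end{lemma}

\begin{proof}
Adding an independent $\cN(0,\frac12)$ variable to $H_N$, we may assume that
$\bE H_N(\sigma^1)H_N(\sigma^2)=NR_{12}^2/2$. For each of the $N+1$ values $u$ of
the overlap, put
\[
Z_\beta=\frac1{2^N}\sum_\sigma e^{\beta H_N(\sigma)-N\beta^2/4},\qquad
W(u)=\frac1{4^N}\sum_{R_{12}=u}\ \prod_{l=1}^2e^{\beta_lH_N(\sigma^l)-N\beta_l^2/4}.
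\]
Chernoff's bound for the binomial distribution gives
\be\label{eq:first}
\bE W(u)\le\exp\big(-N(1-\beta_1\beta_2)u^2/2-Nu^4/12\big).
\ee
In particular $\bE Z_\beta^2\le N+1$, while $\bE Z_\beta=1$. Theorem 1 of
\cite{Ch} states that $\lambda\mapsto\lambda^{-1}\log\bE e^{\lambda G}$ is convex
on $\bR$ if $G$ is a convex function of a Gaussian vector with finite exponential
moments. Taking $G=\log Z_\beta$ and $\lambda=-1,1,2$, we get
$\bE Z_\beta^{-1}\le\bE Z_\beta^2\le N+1$. Since
$W(u)\le Z_{\beta_1}Z_{\beta_2}$, H\"older's inequality yields
\[
\nu(R_{12}=u)\le\bE\Big(\frac{W(u)}{Z_{\beta_1}Z_{\beta_2}}\Big)^{1/3}
\le(N+1)^{2/3}e^{-N(1-\beta_1\beta_2)u^2/6},
\]
which implies the second bound.

For the first bound we may assume $\beta_1=\beta_2=\beta$, by Cauchy-Schwarz in
\[ \langle R_{12}^{2n}\rangle=N^{-2n}\sum_{i_1,\dots,i_{2n}}
\langle\sigma_{i_1}\cdots\sigma_{i_{2n}}\rangle_{\beta_1}
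\langle\sigma_{i_1}\cdots\sigma_{i_{2n}}\rangle_{\beta_2}. \]
It is enough to show
\be\label{eq:cubic}
\bE W(u)^{1/2}\le e^{-cN|u|^3},
\ee
because then
$\nu(R_{12}=u)\le\bE\, W(u)^{1/4}Z_\beta^{-1/2}\le(N+1)^{1/2}e^{-cN|u|^3/2}$.
By \eqref{eq:first} and $W(-u)=W(u)$, only the case $t=\beta^2\ge\frac14$ and
$0<u\le u_0$ needs proof, where $u_0$ is a small constant. Let $a=u/2$, let $z$
be an independent standard Gaussian vector, and set
\[
V_\alpha=\sqrt{\alpha t}\,\big(H_N(\sigma^1)+H_N(\sigma^2)\big)
+\sqrt{(1-\alpha)a}\;z\cdot(\sigma^1+\sigma^2),
\]
\[
\phi(\alpha)=\frac2N\log\bE\Big(4^{-N}\sum_{R_{12}=u}e^{V_\alpha}\Big)^{1/2}.
\]
The $\alpha$-derivative of the covariance of $V_\alpha$ at two pairs of
configurations is $N\Gamma$, where $\Gamma$ is the sum of $tR^2/2-aR$ over the
four overlaps $R$ between the pairs. Thus $\Gamma\ge-2a^2/t$, and
$\Gamma=t(1+u^2)-2a(1+u)$ on the diagonal. By Gaussian integration by parts,
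$\phi'$ is one half of the diagonal value minus one quarter of an average of
$\Gamma$. Hence
\[ \phi'(\alpha)\le\frac t2(1+u^2)-a(1+u)+\frac{a^2}{2t}. \]
At $\alpha=0$ we insert the factor $e^{aN(R_{12}-u)}$ and drop the constraint.
With $Y\sim\cN(0,a)$,
\[\begin{split}
\phi(0)&\le-au+2\log\bE\big(\cosh a\cosh^2Y+\sinh a\sinh^2Y\big)^{1/2}\\
&\le-au+\frac{a^2}2+2\log\bE\Big[\cosh Y\Big(1+\frac a2\tanh^2Y\Big)\Big]\\
&\le-au+\frac{a^2}2+a+a\big(1-e^{-a/2}\,\bE\sech Y\big).
\end{split}\]
The last bracket is $a-a^2+O(a^3)$. Altogether,
\[
\frac2N\log\bE W(u)^{1/2}=\phi(1)-\frac t2
\le\frac{(4t-1)(t-1)}{8t}u^2-\frac{u^3}8+Cu^4\le-\frac{u^3}{16}.\qedhere
\]
\end{proof}

Next we record Talagrand's cavity expansion \cite[Section 1.6]{Tal1} for replicas
at several temperatures. Let $\eps_l=\sigma_N^l$ and
$\bar R_{kl}=R_{kl}-\eps_k\eps_l/N$. Lemma \ref{lm:apriori} also holds for
$\bar R_{12}$.

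\begin{lemma}\label{lm:cavity}
Let $\Phi$ be a function of $n$ replicas that does not depend on
$\eps_1,\dots,\eps_n$. For non-empty $B\subset\{1,\dots,n\}$,
\be\label{eq:cav0}
\Big|\nu\Big(\Phi\prod_{l\in B}\eps_l\Big)\Big|\le Cr_*\|\Phi\|_2 .
\ee
Moreover,
\be\label{eq:cav}
\nu(\eps_1\eps_2\Phi)=\beta_1\beta_2\,\nu(\bar R_{12}\Phi)+\Theta
+O\big(r_*^3\|\Phi\|_2\big),\qquad
|\Theta|\le C\|\Phi\|_2\max_l\|\bar R_{1l}\bar R_{2l}\|_2,
\ee
where $l\neq1,2$ is a replica with inverse temperature in
$\{\beta_1,\dots,\beta_n\}$. If $n=2$, $\beta_1=\beta_2$ and $\Phi$ is a power of
$\bar R_{12}$, then $\Theta\le0$.
\end{lemma}

\begin{proof}
Define $\nu_\alpha$ by multiplying the couplings $g_{iN}$ by $\sqrt\alpha$, and
put $\Delta_{kl}=\beta_k\beta_l\eps_k\eps_l\bar R_{kl}$. Let $l'$ and $l''$ denote
new replicas at inverse temperature $\beta_l$. For any function $\Psi$ of $n$
replicas, integration by parts gives
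\[
\nu_\alpha'(\Psi)=\sum_{k<l\le n}\nu_\alpha(\Psi\Delta_{kl})
-\sum_{k,l\le n}\nu_\alpha(\Psi\Delta_{kl'})
+\sum_{k\le l\le n}\nu_\alpha(\Psi\Delta_{k'l''}).
\]
By Gronwall's lemma, $\nu_\alpha\le C\nu$ on non-negative functions. So by
H\"older's inequality and Lemma \ref{lm:apriori}, each overlap in a derivative of
$\nu_\alpha$ contributes a factor $Cr_*$. Under $\nu_0$ the $\eps_l$ are
independent uniform signs, independent of the other spins. This proves
\eqref{eq:cav0}.

For \eqref{eq:cav}, expand $\nu_\alpha(\eps_1\eps_2\Phi)$ at $\alpha=0$ to second
order. The constant term vanishes and the remainder is $O(r_*^3\|\Phi\|_2)$. The
linear term is $\beta_1\beta_2\nu_0(\bar R_{12}\Phi)$. As
$\nu_0'(\bar R_{12}\Phi)=0$, replacing $\nu_0$ by $\nu$ here costs
$O(r_*^3\|\Phi\|_2)$. The quadratic term $\Theta$ is a linear combination, with
bounded coefficients, of terms $\nu_0(\Phi\bar R_{1l}\bar R_{2l})$, since only
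these cancel $\eps_1\eps_2$. In the last case of the lemma it equals
$-2\beta_1^4\nu_0(\Phi\bar R_{13}\bar R_{23})$. This is non-positive because, for
fixed $\sigma^3$, powers of $\bar R_{12}$ are positive semidefinite kernels
tested twice against the same function.
\end{proof}

As a consequence, Gibbs averages vary on the scale $\delta$ in $\beta$. It matters
in Section \ref{sec:win} that no further logarithm is lost here.

\begin{lemma}\label{lm:smooth}
At $\beta_1=\beta_2=\beta$, we have for all $p\geq1$, all $k,l\ge0$ and every
$\Phi(\sigma^1,\sigma^2)$
\[
\|R_{12}\|_p^2\le\frac C{N\delta},\qquad
\big|\partial_{\beta_1}^k\partial_{\beta_2}^l\nu(\Phi)\big|
\le C\delta^{-k-l}\|\Phi\|_2 .
\]
\end{lemma}

\begin{proof}
If $1-\beta\le\rho$, the first bound is contained in Lemma \ref{lm:apriori}.
Otherwise $1-\beta^2\ge\delta/2$. By the symmetry between sites,
$a_n=\nu(R_{12}^{2n})=\nu(\eps_1\eps_2R_{12}^{2n-1})$. Replace $R_{12}$ by
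$\bar R_{12}$, apply \eqref{eq:cav} with $\Theta\le0$, and return to $R_{12}$.
With Lemma \ref{lm:apriori} for the error term, this gives
\[
(1-\beta^2)a_n\le\frac CNa_{n-1}+CN^{1-2n}
+\frac{CL}N\Big(\frac L{N\delta}\Big)^{n-1/2}.
\]
Since $N^{1/2}\le N\delta\le2N$, the last two terms are at most
$CN^{-1}(N\delta)^{1-n}$. Induction from $a_0=1$ shows $a_n\le C(N\delta)^{-n}$.

For a function $\Phi$ of any number of replicas,
$\partial_{\beta_l}\nu(\Phi)=\nu\big(\Phi\,(H_N(\sigma^l)-H_N(\sigma^{l'}))\big)$.
After integration by parts the two self-overlap terms cancel. What remains is a
linear combination of terms $\nu(\Phi\,NR^2)$, where $R$ is the overlap of two
distinct replicas and the coefficients are linear in the inverse temperatures.
We iterate this and use H\"older's inequality with $\|NR^2\|_p\le C/\delta$.
\end{proof}

\section{Derivation of the Gaussian Representation}\label{sec:rep}

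We prove both propositions for the system of size $N+2$, whose covariance we
denote by $m$. To this end, attach two spins $\tau,\tau'$ to the system of size
$N$ through couplings $x,y\in\bR^N$ and $g_0\in\bR$ with independent $\cN(0,1/N)$
entries. Set
\[
G_{\tau\tau'}(\beta)=e^{-\beta^2(1+1/(2N))}
\big\langle e^{\beta(\tau\tau'g_0+\tau x\cdot\sigma+\tau'y\cdot\sigma)}\big\rangle_\beta,
\]
\[
F(\beta)=\frac{\sqrt N}{4\beta}\sum_{\tau,\tau'}\tau\tau'G_{\tau\tau'}(\beta),\qquad
D(\beta)=\frac14\sum_{\tau,\tau'}G_{\tau\tau'}(\beta)>0 .
\]
Both functions are real analytic on $[0,1]$. The couplings here have variance
$1/N$ instead of $1/(N+2)$, so with $\theta=\sqrt{N/(N+2)}$ we can realize $m$ as
\be\label{eq:mFD}
\sqrt{N+2}\;m(\beta)=\beta\,F(\theta\beta)/D(\theta\beta).
\ee

Let $M(\beta)=(\langle\sigma_k\sigma_l\rangle_\beta)_{k,l\le N}$. In the Hermite
expansion of $F$ in $(g_0,x,y)$, the terms of degree at most two add up to
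\[
X(\beta)=\sqrt N\big(g_0+\beta\,x\cdot M(\beta)y\big)=\xi\cdot v(\beta),\qquad
\xi=\sqrt N(g_0,y),\quad v(\beta)=\big(1,\beta M(\beta)x\big).
\]
Let $\cF$ be generated by $H_N$ and $x$, and write $\bP_\cF$ for conditional
probabilities. The vector $\xi$ is standard Gaussian and independent of $\cF$.
Given $\cF$, the process $X$ is therefore centered Gaussian with covariance
\[ K(\beta,\beta')=v(\beta)\cdot v(\beta')=1+\beta\beta'\,x\cdot M(\beta)M(\beta')x .\]

We first show that $F$ is close to $X$. With $w=\beta_1\beta_2$ and $R=R_{12}$,
integration over $(g_0,x,y)$ gives $\bE D=1$ and
\[\begin{split}
\bE X(\beta_1)X(\beta_2)&=\bE K(\beta_1,\beta_2)=1+wN\nu(R^2),\\
\bE F(\beta_1)F(\beta_2)&=\frac Nw\,
\nu\big(\sinh(w/N)\cosh^2(wR)+\cosh(w/N)\sinh^2(wR)\big),\\
\bE D(\beta_1)D(\beta_2)&=\nu\big(\cosh(w/N)\cosh^2(wR)+\sinh(w/N)\sinh^2(wR)\big).
\end{split}\]
By orthogonality, the covariance of $F-X$ is the second line minus the first. It
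has the form $\nu(\psi(w,R))$, where $\psi$ and each of its $w$-derivatives are
$O(N^{-2}+R^2+NR^4)$. The same holds for $D-1$ with the bound $O(N^{-2}+R^2)$.
Differentiating $k$ times in both temperatures and using Lemma \ref{lm:smooth},
\be\label{eq:der}
\bE|\partial_\beta^kv|^2\le\frac C{\delta^{2k+1}},\quad
\bE|\partial_\beta^k(F-X)|^2\le\frac{C}{N\delta^{2k+2}},\quad
\bE|\partial_\beta^k(D-1)|^2\le\frac{C}{N\delta^{2k+1}}.
\ee

This suggests the logarithmic variable $s=-\log\delta(\beta)$, for which
$\partial_s=\delta\partial_\beta$, and the notation $\wt u=\sqrt\delta\,u$ for a
function $u$ of $\beta$. \emph{From now on, lengths of intervals and the norms of
$C^k$ and of the Sobolev spaces $H^k$ refer to the variable $s$.} The interval
$0\le\beta\le1$ has length at most $L$, and
$\|u\|_{C^k}\le C\|u\|_{H^{k+1}}$ on intervals of length at least $1/2$. Since
$N\delta\ge(N/L)^{2/3}$, we obtain from \eqref{eq:der} and Markov's inequality,
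for each fixed $k$,
\be\label{eq:FX}
\bE|\partial_s^k\wt v|^2\le C,\qquad
\bP\big(\|\wt F-\wt X\|_{C^k}+\|D-1\|_{C^0}>N^{-1/10}\big)\le N^{-1/3}.
\ee

It remains to compare $K$ with the covariance of $f$. Note that one of the two
temperatures may be critical in the next two lemmas.

\begin{lemma}\label{lm:K}
Let $w=\beta\beta'$ and assume $\kappa=N^{1/3}(1-w)\ge1$. Then
\[ \bE\big((1-w)K(\beta,\beta')-1\big)^2\le L^C\kappa^{-1/2}. \]
\end{lemma}

\begin{proof}
In this proof, $\lesssim$ means $\le$ up to a fixed power of $L$. Assume
$\beta\le\beta'$, and call replicas at $\beta$ hot and replicas at $\beta'$ cold.
Put $r=(N(1-w))^{-1/2}=N^{-1/3}\kappa^{-1/2}$, so that $N^{-1/2}\le r\le r_*$. By
Lemma \ref{lm:apriori}, all overlaps are $\lesssim r_*$ in every $L^p$, and those
involving a hot replica are $\lesssim r$. Write $M=M(\beta)$ and $M'=M(\beta')$.
Computing the mean and variance of $K$ with respect to $x$, we find
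\be\label{eq:split}
\bE\big((1-w)K-1\big)^2\le\bE\Big(\frac{\tr MM'}{N^2r^2}-1\Big)^2+\frac{2Q}{r^4},
\qquad Q=\frac{\bE\tr M^2M'^2}{N^4}\ge0 .
\ee

For the first term, let replicas $1,3$ be hot and $2,4$ be cold. Put
$\Phi=r^{-2}R_{34}^2-1$ and $\bar\Phi=r^{-2}\bar R_{34}^2-1$. Both are
$\lesssim1$ in $L^p$, and $\Phi-\bar\Phi=(1-w)(2\eps_3\eps_4\bar R_{34}+1/N)$. By
the symmetry between sites,
\[
\nu(R_{12}^2\Phi)=\frac{\nu(\Phi)}N+\nu(\eps_1\eps_2\bar R_{12}\bar\Phi)
+\nu\big(\eps_1\eps_2\bar R_{12}(\Phi-\bar\Phi)\big).
\]
The last term is $\lesssim r^2r_*$ in absolute value, by \eqref{eq:cav0}. We apply
\eqref{eq:cav} to the middle term. As replica $1$ is hot and $r_*^2\le r$, it
equals $w\,\nu(\bar R_{12}^2\bar\Phi)$ up to an error $\lesssim r^2r_*$. Removing
the bars costs $\lesssim r/N+r^3\lesssim r^2r_*$. After multiplication by $N$,
\[
\bE\Big(\frac{\tr MM'}{N^2r^2}-1\Big)^2
=N(1-w)\,\nu(R_{12}^2\Phi)-\nu(\Phi)\lesssim Nr^2r_*\lesssim\kappa^{-1}.
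\]

For the second term, let $1,2$ be hot and $3,4$ be cold. Then
\[ Q=\nu(R_{12}R_{23}R_{34}R_{41})=\nu(\eps_1\eps_2R_{23}R_{34}R_{41}). \]
Insert $R_{kl}=\bar R_{kl}+\eps_k\eps_l/N$ and put
$\Psi=\bar R_{23}\bar R_{34}\bar R_{41}$, so that $\|\Psi\|_2\lesssim r^2r_*$.
Each term with one or two factors $1/N$ contains a non-trivial product of the
$\eps_l$, and is $\lesssim rr_*^2/N$ by \eqref{eq:cav0}. The term $N^{-3}$ obeys
the same bound. As $1$ and $2$ are both hot and $r_*^3\lesssim r^2$,
\eqref{eq:cav} gives
\[ |\nu(\eps_1\eps_2\Psi)-\beta^2\nu(\bar R_{12}\Psi)|\lesssim r^4r_* .\]
Finally, $|\nu(\bar R_{12}\Psi)-Q|\lesssim rr_*^2/N$. Hence
$(1-w)Q\le(1-\beta^2)Q\lesssim r^4r_*+rr_*^2/N$, that is,
\[
\frac Q{r^4}\lesssim Nr^2r_*+\frac{r_*^2}r\lesssim\kappa^{-1}+N^{-1/3}\kappa^{1/2}.
\]
Since $1\le\kappa\le N^{1/3}$, the claim follows from \eqref{eq:split}.
\end{proof}

For $1\le\kappa\le N^{1/3}/2$, let $I_\kappa$ be the interval
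$0\le\beta\le1-\kappa N^{-1/3}$.

\begin{lemma}\label{lm:unif}
For all such $\kappa$,
\[
\bE\sup_{\beta\in I_\kappa,\ \beta'\in[0,1]}
\big|(1-\beta\beta')K(\beta,\beta')-1\big|\le L^C\kappa^{-1/5}.
\]
\end{lemma}

\begin{proof}
Write $I_\kappa\times[0,1]$ as a union of at most $CL^2$ squares of side $1/2$ in
the variables $(s,s')$, and fix one of them. There $1-\beta\beta'$ is comparable
to $\delta+\delta'$, where $\delta'=\delta(\beta')$. So $N^{1/3}(1-\beta\beta')$
is comparable to a constant $\lambda\ge\kappa$. Likewise,
$K_0=\sqrt{\delta\delta'}/(1-\beta\beta')$ is comparable to a constant $q$, and
$q^{-2}\le C(\delta+\delta')/\rho\le CL\lambda$. Each derivative of $K_0$ in
$(s,s')$ is bounded. By Lemma \ref{lm:K} and \eqref{eq:FX}, the function
$\varphi=\wt v(\beta)\cdot\wt v(\beta')-K_0$ satisfies on the square
\[ \bE\|\varphi\|_{L^2}\le L^Cq\lambda^{-1/4},\qquad \bE\|\varphi\|_{H^{20}}\le C. \]
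The Gagliardo-Nirenberg inequality
$\|\varphi\|_\infty\le C\|\varphi\|_{L^2}^{19/20}\|\varphi\|_{H^{20}}^{1/20}$ and
H\"older's inequality give
\[
\bE\|\varphi/K_0\|_\infty\le L^Cq^{-1/20}\lambda^{-19/80}
\le L^C\lambda^{-17/80}\le L^C\kappa^{-1/5}.
\]
Summing over the squares proves the lemma.
\end{proof}

\section{Coupling with the Gaussian Power Series}\label{sec:coup}

Let $\cA_\kappa\in\cF$ be the event that the supremum in Lemma \ref{lm:unif} is
at most $L^{-60}$. For a universal $C_0>0$,
\be\label{eq:bad}
\bP(\cA_\kappa^c)\le L^{C_0}\kappa^{-1/5}.
\ee
We now fix an integer $A\ge5C_0+5$ and put $k=4A+16$. In view of \eqref{eq:mFD}, set
\[
b=\theta b_{N+2}=1-\kappa_0N^{-1/3},\qquad I=I_{\kappa_0}=[0,b],\qquad J=[b,1],
\]
so that $\kappa_0=(1+o(1))L^A$. Let $\cB\in\cF$ be the event
$\|\wt v\|_{H^{k+1}}\le L$. By \eqref{eq:bad} and \eqref{eq:FX}, the event
$\cA_{\kappa_0}\cap\cB$ has probability $1-O(1/L)$.

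On $\cB$, the function $\xi\mapsto\|\xi\cdot\wt v\|_{H^{k+1}}$ has mean and
Lipschitz constant at most $L$. The same holds for $\wt f$ on $I_1$, with
$v(\beta)$ replaced by $(\beta^n)_{n\ge0}$. Gaussian concentration therefore gives
\be\label{eq:conc}
\bP_\cF\big(\|\wt X\|_{C^k}>L^2\big)\le\frac1N\ \text{ on }\cB,\qquad
\bP\big(\|\wt f\|_{C^k(I_1)}>L^2\big)\le\frac1N .
\ee
Let $\Lambda_\kappa\subset I_\kappa$ be an equally spaced grid that contains both
endpoints and has mesh between $L^{-10}/2$ and $L^{-10}$.

\begin{lemma}\label{lm:coup}
On $\cA_\kappa$, the conditional law of $\xi$ can be coupled with the law of $f$
so that
\be\label{eq:grid}
\bP_\cF\Big(\max_{\Lambda_\kappa}|\wt X-\wt f|>L^{-20}\Big)\le\frac1N .
\ee
On $\cA_\kappa\cap\cB$, this coupling satisfies
$\bP_\cF(\|\wt X-\wt f\|_{C^1(I_\kappa)}>L^{-7})\le3/N$.
\end{lemma}

\begin{proof}
The variance $\delta/(1-\beta^2)$ of $\wt f$ lies in $[\frac12,2]$ on $I_1$. On
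$\cA_\kappa$, the covariance matrices $\Sigma,\Sigma_0$ of $\wt X,\wt f$ on the
grid thus differ entrywise by at most $2L^{-60}$. There are at most $3L^{11}$
grid points, so by \cite[Theorem X.1.1]{Bh}
\[
\|\Sigma^{1/2}-\Sigma_0^{1/2}\|_{\rm op}\le\|\Sigma-\Sigma_0\|_{\rm op}^{1/2}\le L^{-24}.
\]
Apply the two square roots to the same standard Gaussian vector, and then sample
$\xi$ and $f$ conditionally on the resulting grid values. A union bound gives
\eqref{eq:grid}. Outside the events in \eqref{eq:conc} and \eqref{eq:grid}, the
mean value theorem shows $|\partial_s(\wt X-\wt f)|\le4L^{-10}+2L^{-8}$ on
$I_\kappa$, which implies the second claim.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:coup}]
Use Lemma \ref{lm:coup} on $\cA_{\kappa_0}$, and take $f$ independent of $\xi$
otherwise. With $\eta=2L^{-7}$, we have with probability tending to one
\be\label{eq:close}
\|\wt F-\wt f\|_{C^1(I)}\le\eta,\qquad \|\wt f\|_{C^2(I_1)}\le L^2,\qquad
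\|D-1\|_{C^0}\le N^{-1/10}.
\ee
For $\beta\le b_{N+2}$, \eqref{eq:mFD} and \eqref{eq:close} imply
\[
\sqrt{1-\beta}\,\big|\sqrt{N+2}\,m(\beta)-\beta f(\theta\beta)\big|\le2\eta,\qquad
\sqrt{1-\beta}\,|f(\theta\beta)-f(\beta)|\le CL^2N^{-2/3}.
\]
This proves the uniform approximation.

To compare the zeros we use a quantitative form of Bulinskaya's argument. Suppose
that \eqref{eq:close} holds and that $|\wt f|$ and $|\partial_s\wt f|$ are both
at most $\eta$ at some point of $I$. Then $|\wt f|\le3\eta$ on a subinterval of
length $\sqrt\eta/L$. The expected length of $\{|\wt f|\le3\eta\}\cap I$ is at
most $CL\eta$, so this has probability at most $CL^2\sqrt\eta=o(1)$. With
probability $1-O(\eta)$, we also have $|\wt f|>\eta$ at both endpoints of $I$.
Outside these exceptional events, none of the functions
$\wt f+\alpha(\wt F-\wt f)$, $\alpha\in[0,1]$, has a multiple zero in $I$ or a
zero at an endpoint. Their number of zeros in $I$ is then independent of $\alpha$.

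Hence $m$ has as many zeros in $(0,b_{N+2}]$ as $f$ has in $(0,b]$. By Kac's
formula, $f$ has a zero in $[b,b_{N+2}]$ only with probability $O(N^{-2/3})$.
\end{proof}

\section{The Critical Window}\label{sec:win}

On $J$ we do not identify the law of $X$. Besides smoothness, we only use that
$v$ keeps a positive component along $e=v(b)/|v(b)|$. Indeed, on $\cA_{\kappa_0}$
we have for all $\beta\in J$
\be\label{eq:dir}
e\cdot\wt v(\beta)=\frac{\sqrt\delta\,K(b,\beta)}{\sqrt{K(b,b)}}
\ge c\sqrt{\frac\rho{1-b}}\ge L^{-A},
\ee
because $1-b\le1-b\beta\le2(1-b)$. The length of $J$ is at most $C\log L$. We
divide it into $n\le CL^{1/4}\log L$ cells of equal length at most $L^{-1/4}$.
By Rolle's theorem and $k/4=A+4$, a function $u$ with $k$ zeros in a cell satisfies
\be\label{eq:rolle}
|u|\le L^{-A-4}\|u\|_{C^k}\quad\text{on this cell.}
\ee
Thus high derivatives compensate for the power of $L$ that is lost in
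\eqref{eq:dir}.

\begin{proof}[Proof of Prop.~\ref{prop:win}(a)]
On $\cA_{\kappa_0}$, the conditional variance of $\wt X$ is at least $L^{-2A}$
on $J$, by \eqref{eq:dir}. With conditional probability $1-O(n/L)$, we therefore
have $|\wt X|\ge2L^{-A-1}$ at the left endpoint of every cell. By \eqref{eq:FX}
and \eqref{eq:conc}, it follows that with probability tending to one
$|\wt F|\ge L^{-A-1}$ at all these points and $\|\wt F\|_{C^k}\le2L^2$. By
\eqref{eq:rolle}, no cell then contains $k$ zeros of $F$. So $F$ has at most
$kn\le L^{1/3}$ zeros in $J$, and we conclude by \eqref{eq:mFD}.
\end{proof}

For part (b), we need that \eqref{eq:ftz} is stable under a small change of level.

\begin{lemma}\label{lm:level}
Uniformly in $1\le\kappa\le N^{1/3}/2$ and $|\eta|\le1/L$,
\[ \bP\big(\wt f>\eta\text{ on }I_\kappa\big)=\kappa^{3/16}N^{-1/16+o(1)}. \]
\end{lemma}

\begin{proof}
Call this probability $p(\eta)$. For $\eta=0$ the claim follows from
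\eqref{eq:ftz}. For a suitable $C$, the polynomial
$u(\beta)=CL^{-1}\sum_{l=0}^N(l+1)^{-1/2}\beta^l$ satisfies $\wt u\ge1/L$ on
$I_1$, as one sees from the terms with $l\le1/(2(1-\beta))$. Its coefficient
vector has Euclidean norm at most one. The Cameron-Martin formula and H\"older's
inequality give $\bP(f+u\in E)\le C_\varepsilon\bP(f\in E)^{1-\varepsilon}$ for
every measurable $E$ and $\varepsilon\in(0,1)$. Hence
$p(-1/L)\le C_\varepsilon p(0)^{1-\varepsilon}$ and
$p(0)\le C_\varepsilon p(1/L)^{1-\varepsilon}$. Since $p$ is monotone and
$\varepsilon$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:win}(b)]
By \eqref{eq:ftz} and \eqref{eq:mFD}, it is enough to show that
\be\label{eq:goal}
\bP(F>0\text{ on }[0,1])\ge N^{-1/16-o(1)},\qquad
\bP(F\ge0\text{ on }I)\le N^{-1/16+o(1)}.
\ee

We start with the lower bound and work on $\cA_{\kappa_0}\cap\cB$. Write
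$\xi=\zeta e+\xi^\perp$ with $\xi^\perp$ orthogonal to $e$, and put
$X^\perp=\xi^\perp\cdot\wt v$. Given $\cF$, the variable $\zeta$ is standard
Gaussian and independent of $X^\perp$, and $\wt X=\zeta\,e\cdot\wt v+X^\perp$.
The process $X^\perp$ has variance at most $CL^2$, and it obeys the same bound as
$\wt X$ in \eqref{eq:conc}.

Choose $k$ equally spaced nodes in each cell. By \v Sid\'ak's inequality, the
probability that a centered Gaussian vector lies in a symmetric box is at least
the product of the marginal probabilities. Thus
\[
\bP_\cF\big(|X^\perp|\le L^{-A-1}\text{ at all nodes}\big)
\ge(cL^{-A-2})^{kn}\ge2e^{-\sqrt L}.
\]
With conditional probability at least $e^{-\sqrt L}$, this event occurs together
with $\|X^\perp\|_{C^k}\le L^2$. In each cell, the Lagrange polynomial through
the nodes is then bounded by $CL^{-A-1}$, and the interpolation error is at most
$L^{-k/4}L^2=L^{-A-2}$. So $|X^\perp|\le L^{-A}/2$ on $J$. Requiring also
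$\zeta\ge1$ and using \eqref{eq:dir}, we obtain
\[ \bP_\cF\big(\wt X\ge L^{-A}/2\text{ on }J\big)\ge ce^{-\sqrt L}=N^{-o(1)}. \]
On the other hand, Lemmas \ref{lm:coup} and \ref{lm:level} give
\[
\bP_\cF\big(\wt X\ge L^{-7}\text{ on }I\big)
\ge\bP\big(\wt f>2L^{-7}\text{ on }I\big)-3/N=N^{-1/16+o(1)}.
\]
On $\cA_{\kappa_0}$ we have $K>0$ on $I\times J$. As in \cite{DPSZ}, we compare
$\wt X$ by Slepian's inequality with the process that consists of independent
copies on $I$ and on $J$. This shows that the conditional probability of both
events is at least the product of the two bounds. Since
$\bP(\cA_{\kappa_0}\cap\cB)\to1$ and the exceptional probability $N^{-1/3}$ in
\eqref{eq:FX} is negligible, the first bound in \eqref{eq:goal} follows.

For the upper bound we cannot discard $\cA_{\kappa_0}^c$, since \eqref{eq:bad}
only makes its probability logarithmically small. We therefore keep track of the
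scale at which the approximation fails. By \eqref{eq:FX}, it suffices to bound
the probability of $E=\{\wt X\ge-N^{-1/10}\text{ on }I\}$. Let
$\kappa_l=2^l\kappa_0$ for $0\le l\le l_*$, where $l_*$ is the largest index with
$\kappa_l\le N^{1/3}/2$. On $\cA_{\kappa_l}$, the coupling \eqref{eq:grid}, the
bound on $\wt f$ in \eqref{eq:conc} and Lemma \ref{lm:level} imply
\[
\bP_\cF(E)\le\bP\big(\wt f>-1/L\text{ on }I_{\kappa_l}\big)+2/N
\le\kappa_l^{3/16}N^{-1/16+o(1)}.
\]
Decomposing according to the first $l$ for which $\cA_{\kappa_l}$ occurs, and
using \eqref{eq:bad}, we get
\[
\bP(E)\le N^{-1/16+o(1)}\Big(\kappa_0^{3/16}
+L^{C_0}\sum_{l=1}^{l_*}\kappa_l^{3/16}\kappa_{l-1}^{-1/5}\Big)
+L^{C_0}\kappa_{l_*}^{-1/5}.
\]
The sum is bounded because $3/16<1/5$, and the last term is $N^{-1/15+o(1)}$.
This proves the second bound in \eqref{eq:goal}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bh} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
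\bibitem{BM} A. J. Bray, M. A. Moore. Chaotic nature of the spin-glass phase.
\emph{Phys. Rev. Lett.} \textbf{58} (1987), 57.
\bibitem{BSV} C. Brennecke, A. Schertzer, C. Van Dam. Spin covariance
fluctuations in the SK model at high temperature. arXiv:2404.19122.
\bibitem{BSXY} C. Brennecke, A. Schertzer, C. Xu, H.-T. Yau. The two point
function of the SK model without external field at high temperature.
arXiv:2212.14476.
\bibitem{Ch} W.-K. Chen. A Gaussian convexity for logarithmic moment generating
functions with applications in spin glasses. arXiv:2311.08351.
\bibitem{YC} Y. Chen. Gaussian convexity principles for sharp moderate deviations
of Gaussian maxima and critical SK free energy variance. arXiv:2607.21392.
\bibitem{Cu} J. Cuzick. A central limit theorem for the number of zeros of a
stationary Gaussian process. \emph{Ann. Probab.} \textbf{4} (1976).
\bibitem{DPSZ} A. Dembo, B. Poonen, Q.-M. Shao, O. Zeitouni. Random polynomials
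having few or no real zeros. \emph{J. Amer. Math. Soc.} \textbf{15} (2002).
\bibitem{DH1} H. Du, B. Huang. Fluctuations of the Sherrington-Kirkpatrick free
energy at critical temperature. arXiv:2607.02172.
\bibitem{DH2} H. Du, B. Huang. Overlap distribution of the critical
Sherrington-Kirkpatrick model. arXiv:2608.08752.
\bibitem{EG} A. El Alaoui, J. Gaitonde. Bounds on the covariance matrix of the
Sherrington-Kirkpatrick model. arXiv:2212.02445.
\bibitem{FTZ} W. FitzGerald, R. Tribe, O. Zaboronski. Asymptotic expansions for a
class of Fredholm Pfaffians and interacting particle systems.
\emph{Ann. Probab.} \textbf{50} (2022). arXiv:2107.14504.
\bibitem{Gu} F. Guerra. Broken replica symmetry bounds in the mean field spin
glass model. \emph{Comm. Math. Phys.} \textbf{233} (2003).
\bibitem{H} A. Hanen. Un th\'eor\`eme limite pour les covariances des spins dans
le mod\`ele de Sherrington-Kirkpatrick avec champ externe.
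\emph{Ann. Probab.} \textbf{35} (2007).
\bibitem{Kac} M. Kac. On the average number of real roots of a random algebraic
equation. \emph{Bull. Amer. Math. Soc.} \textbf{49} (1943).
\bibitem{Ma} N. B. Maslova. On the variance of the number of real roots of random
polynomials. \emph{Theory Probab. Appl.} \textbf{19} (1974).
\bibitem{MS} S. Matsumoto, T. Shirai. Correlation functions for zeros of a
Gaussian power series and Pfaffians. \emph{Electron. J. Probab.} \textbf{18} (2013).
\bibitem{PS} M. Poplavskyi, G. Schehr. Exact persistence exponent for the
2D-diffusion equation and related Kac polynomials.
\emph{Phys. Rev. Lett.} \textbf{121} (2018), 150601.
\bibitem{Tal1} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}.
Springer, 2011.
\bibitem{Tal2} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume II}.
Springer, 2011.
\end{thebibliography}
\end{document}
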